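# The functional local linear estimator in infinite dimension: exact errors and consistency thresholds for Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional local linear estimator (FLL), built on a locating function of the size of the distance, is commonly regarded as an improvement on the local constant estimator (FLC). We determine its behavior for infinite-dimensional Gaussian covariates and strongly mixing data, and find that the ranking is reversed. Take the distance as locating function and a smooth regression function of finitely many principal components. For every Gaussian law and at almost every curve, the leading error term of FLL is opposite in sign to that of FLC and at least as large. For the Wiener process their ratio tends to $-3$. We also obtain sharp rates on Hölder classes, where FLC is always consistent. For the Wiener process, FLL is consistent at a given typical curve if and only if the Hölder exponent $b$ exceeds $2/3$, and at a new random curve if and only if $b>1/2$. The usual bias bound $O(h^b)$ fails for every $b<1$ and every Lipschitz locating function comparable to the distance. Extrapolation in a different variable does improve on FLC.

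**Keywords:** Almost complete convergence; Local linear estimator; Functional data; Gaussian measure; Small ball probability; Mixing.

**MSC2020:** 62G08, 62G20, 62R10, 60G15.

## 1 Introduction

The basic tool of nonparametric regression on a curve is the local constant estimator (Ferraty and Vieu, 2006). Its bias at bandwidth $h$ is $O(h^b)$ for a $b$-Hölder regression function. For covariates such as the Wiener process, $h$ can decrease only logarithmically in the sample size, and the bias dominates the error (Mas, 2012). Reducing the bias is therefore the main way to improve the estimator.

In finite dimension this is done by local linear fitting (Fan, 1992), and two functional versions exist. Baíllo and Grané (2009), Berlinet et al. (2011) and Ferraty and Nagy (2022) fit a functional slope. Barrientos-Marin et al. (2010) fit a single slope, on a locating function $\beta$ with $|\beta|$ comparable to the distance $d$. The second version has a large literature and is the one we call FLL. Leulmi and Messaci (2018) studied it for dependent data.

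Our starting point is Matsuoka and Torrent (2026). They bound the error of FLL for heterogeneous mixing data, with the same bias term $O(h^b)$ as FLC. They also report that FLL beats FLC in a simulation with Wiener covariates and a distance as locating function. However, the assumptions used in this literature exclude both the Wiener process and every nonnegative locating function (Appendix C). So two questions remain. Is FLL consistent for such a covariate, and is it better than FLC?

We answer both.

1. With $\beta=d$ and the uniform or triangle kernel, FLL never has a bias of smaller polynomial order than FLC for a differentiable function of a Gaussian curve (Theorem 1).
2. For smooth functions of finitely many scores we compute both errors exactly, for every Gaussian law. The leading term of FLL is never the smaller one at a typical curve (Theorem 2).
3. On Hölder classes FLL can diverge. We find its sharp rates and two consistency thresholds (Theorem 3).
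4. No other Lipschitz locating function comparable to $d$ restores the bound $O(h^b)$ (Theorem 4).

The closest earlier work on regression on the distance is that of Okuno and Shimodaira (2020) and Cao et al. (2022), in finite dimension. Ferraty et al. (2007) expanded the bias of FLC to first order in $h$, a term that vanishes in the setting of Theorem 2.

Several of our tools are borrowed. Exponential tilting is the classical approach to small ball probabilities (Lifshits, 1997), and Dereich (2003) treated balls with random centers. Lemma 4 uses Gaussian integration by parts as in Nourdin and Peccati (2012). Lemma 5 is a Gaussian analogue of the $L^2$ smoothing of spherical means (Stein, 1976). The second counterexample in Theorem 3 exploits the fact that the neighbors of a typical Gaussian curve are atypical, an idea that goes back to Preiss (1981). The link between bias correction and variation of the bandwidth is familiar from generalized jackknifing (Jones and Foster, 1993).

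Section 2 defines the estimators, Section 3 states the results, Section 4 specializes them to the Wiener process, and Section 5 concludes. Auxiliary results are in Appendix A, the main proofs are in Appendix B, and Appendix C relates the results to earlier studies.

## 2 Model and estimation

Let $\mathscr F$ be a Hilbert space with orthonormal basis $(v_j)_{j\ge1}$, and write $z_j=\langle z,v_j\rangle$ for the scores of $z\in\mathscr F$. Let $\mu$ be the Gaussian law under which the scores are independent $N(0,\lambda_j)$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum_j\lambda_j<\infty$. We observe pairs $(Y_i,\chi_i)$ such that, for a given Borel function $\varphi$,
$$\chi_i\sim\mu,\qquad E(\varphi(Y_i)\mid\chi_i)=m(\chi_i).\tag{1}$$

Distances are measured by $d(z,x)=(\sum_{j\le r}(z_j-x_j)^2)^{1/2}$. We take $r=\infty$ unless stated otherwise. A finite $r$ gives the PCA semimetric.

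The FLL estimator $\hat m_L(x)$ is the intercept $c_0$ in
$$\min_{c_0,c_1}\sum_{i=1}^n[\varphi(Y_i)-c_0-c_1\beta(\chi_i,x)]^2K(d(\chi_i,x)/h).\tag{2}$$
The FLC estimator $\hat m_C(x)$ is obtained by imposing $c_1=0$. Either is set to zero when it is not uniquely defined. Except in Theorem 4 and Appendix C, $\beta=d^\kappa$ for a fixed $\kappa>0$. The usual choice is $\kappa=1$.

Let $P_h$ be the probability measure proportional to $K(d(z,x)/h)\mu(dz)$. The population versions of the two errors, which we call the biases, are
$$B_C=E_hm-m(x),\qquad B_L=B_C-E_h\beta\,\frac{\operatorname{Cov}_h(\beta,m)}{\operatorname{Var}_h\beta}.\tag{3}$$
We write $B_L(m,x)$ when the arguments matter.

## 3 Asymptotics

### 3.1 Preliminaries

Write $X_n=O_{a.co.}(u_n)$ if $\sum_nP(|X_n|>\epsilon u_n)<\infty$ for some $\epsilon>0$, and $X_n=o_{a.co.}(u_n)$ if this holds for all $\epsilon>0$. The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to such constants. Let $\mathcal H^b$ be the space of bounded $b$-Hölder functions on $\mathscr F$. Its norm $\|m\|_b$ is $\sup|m|$ plus the Hölder constant.

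For $t>0$ put $\omega_j=\lambda_j/(\lambda_j+t)$, and put $\zeta_j=x_j/\sqrt{\lambda_j}$. Sums over $j$ run up to $r$.

**Definition 1 (Local parameters).** For $h^2<\lambda_1$, let $t=t(h)$ be the solution of
$$h^2=\sum_j\big[t\omega_j+(1-\omega_j)^2x_j^2\big],\tag{4}$$
and set
$$N=\frac{h^2}{t}=\sum_j\big[\omega_j+\omega_j(1-\omega_j)\zeta_j^2\big],\qquad D=\sum_j\big[\tfrac12\omega_j^2+\omega_j^2(1-\omega_j)\zeta_j^2\big],\qquad\rho=\frac ND.$$

The right side of (4) tends to zero with $t$, has derivative $2D$, and has a limit of at least $\lambda_1$ at infinity. So $t$ is well defined, and $\rho=d\ln t/d\ln h\ge1$. If $h\to0$ and $r\to\infty$, then $t\to0$ and $N,D\to\infty$. One may think of $t$ as the variance of a leading score inside the window, and of $N$ as the dimension seen at scale $h$.

**Definition 2 (Typical curves).** The curve $x$ is *typical* if $J^{-1}\sum_{j\le J}\zeta_j^2\to1$.

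By the strong law of large numbers, $\mu$-almost every curve is typical. Let $\phi_x(h)=\mu\{z:d(z,x)\le h\}$.

**Assumptions**

**G1.** Model (1) holds, and $\sup_iE|\varphi(Y_i)|^p<\infty$ for every $p$. The strong mixing coefficients of $(Y_i,\chi_i)$ satisfy $\alpha(k)\le Ck^{-a}$ for some $a>1$.

**G2.** $K(u)=(1-u)^\nu K_0(u)$ on $[0,1]$ and $K=0$ elsewhere, where $\nu\ge0$ and $K_0$ is positive and continuous on $[0,1]$.

**G3.** $h=h_n\to0$, and there is $\vartheta<(a-1)/(a+1)$ such that $\phi_x(h_n)\ge n^{-\vartheta}$ for all large $n$.

**G4.** $\lambda_j\sim c_\lambda j^{-\gamma}$ for some $c_\lambda>0$ and $\gamma>1$.

G1 requires neither stationarity nor any condition on joint small ball probabilities. G2 covers the uniform, triangle, quadratic and cubic kernels. Under independence or geometric mixing, G3 allows any $\vartheta<1$. G4 is used only where it is named. By Lemma 3, it gives at typical curves
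$$N\asymp h^{-2/(\gamma-1)},\qquad\rho\to\frac{2\gamma}{\gamma-1}.\tag{5}$$

Under G1–G3, each error differs from the corresponding bias by less than any power of $t$, and hence of $h$ (Proposition 1). The biases therefore decide the comparison.

### 3.2 Comparison with the local constant estimator

The first result identifies the only term that FLL can remove. It does not require a Gaussian covariate.

**Theorem 1.** *Let $\mu$ be any law on a semimetric space such that $\phi_x(h)>0$ for $h>0$ and $\phi_x(uh)=o(\phi_x(h))$ for every $u<1$. Let $m$ be integrable, $\beta=d$ and $K(u)=(1-u)^\nu$ on $[0,1]$. Suppose that*
$$L=\limsup_{h\to0}h^{-p}|B_L|<\infty$$
*for some $p>0$ with $p\ne1$. Then there is a real number $c_*$ such that*
$$\limsup_{h\to0}h^{-p}\,|B_C-c_*E_hd(\cdot,x)|\le\frac{L}{|p-1|}.$$
*The Gaussian laws of Section 2 satisfy the condition on $\phi_x$ at every $x$. For these laws one can take $c_*=0$ whenever $m$ is Fréchet differentiable at $x$.*

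Next suppose that $m(z)=M(z_1,\dots,z_q)$, where $M$ is twice differentiable at $(x_1,\dots,x_q)$. Define
$$\mathcal Lm(x)=\sum_{j\le q}\Big(\frac12\partial_j^2M-\frac{x_j}{\lambda_j}\partial_jM\Big)(x_1,\dots,x_q).$$

**Theorem 2.** *Assume G1–G3, with $m$ as above and with $r=\infty$ or $r=r_n\to\infty$. Then*
$$\hat m_C(x)-m(x)=t\,\mathcal Lm(x)+o_{a.co.}(t),$$
$$\hat m_L(x)-m(x)=\Big(1-\frac\rho\kappa\Big)t\,\mathcal Lm(x)+o_{a.co.}(\rho t).$$
*If $\beta=d$, $x$ is typical and $\mathcal Lm(x)\ne0$, then almost surely*
$$\limsup_{n\to\infty}\frac{\hat m_L(x)-m(x)}{\hat m_C(x)-m(x)}\le-1.$$
*If also $r=\infty$ and G4 holds, this ratio converges to $-(\gamma+1)/(\gamma-1)$.*

The reason is geometric. Nearly all curves in the window lie in a shell of relative width $1/N$ at its boundary. FLL therefore takes the tangent, at distance $h$, to the mean response as a function of the distance, and follows it back to zero. After subtracting $m(x)$, that function behaves like a power $\rho$ of the distance. Since $\rho$ is asymptotically at least 2, the tangent overshoots by at least the original error.

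The theorem also shows how to gain. Under G4, the choice $\kappa=2\gamma/(\gamma-1)$ cancels the leading term. A more stable remedy, which needs no knowledge of $\mu$, is to extrapolate in $t$ between two bandwidths. With $K_i=K(d(\chi_i,x)/h)$, put
$$\hat\tau(h)=\frac{\sum_iK_i\,[h^2-d(\chi_i,x)^2]}{\sum_iK_i},\qquad\tilde m(x)=\frac{\hat\tau(2h)\,\hat m_C(x;h)-\hat\tau(h)\,\hat m_C(x;2h)}{\hat\tau(2h)-\hat\tau(h)}.$$

**Corollary 1.** *Assume G1–G3. Then $\tilde m(x)-m(x)=O_{a.co.}(h^b)$ for $m\in\mathcal H^b$, and $\tilde m(x)-m(x)=o_{a.co.}(t)$ for $m$ as in Theorem 2.*

### 3.3 Consistency on Hölder classes

Under G1–G3, the error of FLC is $O_{a.co.}(h^b)$ for every $m\in\mathcal H^b$. For FLL the rates are different.

**Theorem 3.** *Assume G1, G2 and G4, and let $0<b\le1$.*

*(i) Let $x$ be typical and satisfy G3. For every $m\in\mathcal H^b$,*
$$\hat m_L(x)-m(x)=O_{a.co.}\big(h^{((\gamma+1)b-2)/(\gamma-1)}\big).$$

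*(ii) Let G3 hold at $\mu$-almost every $x$, and let $\chi_0\sim\mu$ be independent of the sample. For every $m\in\mathcal H^b$,*
$$\hat m_L(\chi_0)-m(\chi_0)=O_p\big(h^{(\gamma b-1)/(\gamma-1)}\big).$$

*Both rates are sharp when $b<1$. In each case, for every bandwidth sequence allowed above, there is $m\in\mathcal H^b$ for which the absolute error divided by the rate has a positive upper limit almost surely and does not tend to zero in probability.*

Thus FLL is consistent for all of $\mathcal H^b$ at a given typical curve if and only if $b>2/(\gamma+1)$. It is consistent at a new random curve if and only if $b>1/\gamma$. When $b<1/\gamma$, a single bounded Hölder function makes the sequence of estimates unbounded at almost every curve, even with independent, noiseless data.

The loss cannot be avoided by choosing another Lipschitz locating function of the size of the distance.

**Theorem 4.** *Let $K$ satisfy G2 and be nonincreasing and log-concave on $[0,1]$. Let $x\in\mathscr F$, and let $\beta(\cdot,x)$ be any Lipschitz function with $\beta(x,x)=0$ and $|\beta(z,x)|\ge c\,d(z,x)$. Then, for $0<b<1$ and all small $h$,*
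$$\sup_{\|m\|_b\le1}|B_L(m,x)|\ge c\,h^bN^{(1-b)/2}.$$
*In particular, $B_L$ is not $O(h^b)$ for some $m\in\mathcal H^b$. If G4 holds, $x$ is typical and $b<1/\gamma$, then $B_L$ is unbounded for some $m\in\mathcal H^b$.*

## 4 Application to Wiener processes

For the Wiener process in $L^2[0,1]$ we have $\lambda_j=[(j-1/2)\pi]^{-2}$, so $\gamma=2$.

**Corollary 2.** *Let $\mu$ be the Wiener measure and $x$ be typical. Then $t\sim16h^4/9$ and $\ln\phi_x(h)\sim-9/(32h^2)$. Assume G1 and G2, let $\beta=d$, and take $h_n^2=9/(32\vartheta\ln n)$ with $0<\vartheta<(a-1)/(a+1)$. For $m$ as in Theorem 2, almost completely,*
$$(\ln n)^2(\hat m_C(x)-m(x))\to\frac{9\,\mathcal Lm(x)}{64\vartheta^2},\qquad(\ln n)^2(\hat m_L(x)-m(x))\to-\frac{27\,\mathcal Lm(x)}{64\vartheta^2}.$$

When $\mathcal Lm(x)\neq0$, the squared error of FLL is thus asymptotically nine times that of FLC, for every kernel in G2. To match the bias of FLC, FLL would need the bandwidth $3^{-1/4}h_n$. A ball of that radius has probability $n^{-\sqrt3\,\vartheta+o(1)}$. If $\vartheta>1/\sqrt3$, then with probability tending to one it contains no observation.

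The results for the Wiener process are collected below.

| Regression function | Error of FLC | Error of FLL with $\beta=d$ |
|---|---|---|
| Smooth, finitely many scores | $\frac{16}{9}h^4\mathcal Lm(x)+o(h^4)$ | $-\frac{16}{3}h^4\mathcal Lm(x)+o(h^4)$ |
| $b$-Hölder, given typical curve | $O(h^b)$ | $O(h^{3b-2})$, sharp for $b<1$ |
| $b$-Hölder, new random curve | $O_p(h^b)$ | $O_p(h^{2b-1})$, sharp for $b<1$ |

## 5 Conclusion

For an infinite-dimensional Gaussian covariate, a linear fit on the distance is a long extrapolation from a thin shell. It does not reduce the leading error for the smooth functions of Theorem 2, and it can destroy consistency for rough ones. Extrapolation in $t$ between two separated bandwidths avoids both defects.

The exact constants are proved only for functions of finitely many scores, and Theorem 4 concerns the bias only. Our results do not apply to estimators with a functional slope, or to locating functions that are not comparable to a power of the distance.

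## Appendix A: Auxiliary results

### Lemmas

Limits are taken as $h\to0$, and G2 is assumed. Lemmas 1–3 and Proposition 1 allow $r\to\infty$ as well as $r=\infty$. Put $s_l=\sum_j\omega_j^l$. Each $s_l$ tends to infinity.

Let
$$U=\frac{h^2-d(z,x)^2}{2t},$$
and let $Q$ be the probability measure proportional to $e^U\mu(dz)$. Under $Q$ we have $z_j=\omega_jx_j+\sqrt{t\omega_j}\,\xi_j$ for $j\le r$, with independent standard normal $\xi_j$. Hence
$$U-E_QU=\sum_j\big[c_j\xi_j-\tfrac12\omega_j(\xi_j^2-1)\big],\qquad c_j=\sqrt{\omega_j/t}\,(1-\omega_j)x_j.\tag{6}$$
The variance is $\sum_j(c_j^2+\omega_j^2/2)=D$, and (4) says that $E_QU=0$.

**Lemma 1.** *Consider sums of the form (6), with arbitrary coefficients satisfying $|\omega_j|\le1$, finite variance $D$, and $s_2\to\infty$. The density of the sum divided by $\sqrt D$ converges uniformly to the standard normal density, and the same holds for each derivative.*

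**Proof.** The characteristic function of the sum is
$$\Xi(y)=\prod_je^{\mathrm iy\omega_j/2}(1+\mathrm iy\omega_j)^{-1/2}\exp\Big(-\frac{y^2c_j^2}{2(1+\mathrm iy\omega_j)}\Big).$$
For $|y|\le1/2$ this gives
$$\ln\Xi(y)=-Dy^2/2+O(D|y|^3).\tag{7}$$
Since $\ln(1+y^2\omega_j^2)\ge\omega_j^2\ln(1+y^2)\ge\omega_j^2y^2/(1+y^2)$, we also have
$$|\Xi(y)|\le(1+y^2)^{-s_2/8}\exp\Big(-\frac{Dy^2}{4(1+y^2)}\Big).\tag{8}$$
So $\Xi(y/\sqrt D)\to e^{-y^2/2}$, and it is bounded by $e^{-y^2/8}$ on $|y|\le\sqrt D$. Its integral against $|y|^l$ over $|y|>\sqrt D$ is $O(D^{(l+1)/2}e^{-D/8})$. Fourier inversion completes the proof. ∎

For $0\le u\le N/2$ define
$$k(u)=N^\nu e^{-u}K\big(\sqrt{1-2u/N}\big),\qquad A(u)=\frac N\kappa\big[1-(1-2u/N)^{\kappa/2}\big],$$
and set $k=A=0$ elsewhere. Write $A$ also for $A(U)$. Then $P_h$ is proportional to $k(U)\,dQ$, and $\beta=h^\kappa(1-\kappa A/N)$ in the window. For $u>0$,
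$$k(u)\le Cu^\nu e^{-u},\quad k(u)\to K_0(1)u^\nu e^{-u},\quad0\le A(u)\le Cu,\quad A(u)\to u.$$

**Lemma 2.** *(i) We have $E_Qk(U)\asymp D^{-1/2}$. Under $P_h$, the density of $U$ is at most $Cu^\nu e^{-u}$ and converges to the Gamma$(\nu+1)$ density. Moreover*
$$B_L=B_C+\frac{(1+o(1))N}{\kappa(\nu+1)}\operatorname{Cov}_h(A,m),\tag{9}$$
*where the $o(1)$ does not depend on $m$. These claims remain true if $x$ varies with $h$ and $t\to0$ is chosen differently from (4), provided $N=h^2/t\to\infty$ and $E_QU=O(\sqrt D)$.*

*(ii) We have $\int K(d(z,x)/h)\mu(dz)\asymp N^{-\nu}\phi_x(h)$, and $\phi_x(uh)=o(\phi_x(h))$ for $u<1$. Also*
$$\ln\phi_x(h)=\frac12\sum_j\big[\omega_j+\ln(1-\omega_j)-\omega_j^2\zeta_j^2\big]-\frac12\ln D+O(1).\tag{10}$$

**Proof.** (i) Let $f$ be the $Q$-density of $U$. By Lemma 1, $f(0)\asymp D^{-1/2}$, and $f(u)/f(0)$ is uniformly bounded and tends to 1 for each $u$. Dominated convergence gives the first two claims. Consequently $E_hA\to\nu+1$ and $\operatorname{Var}_hA\to\nu+1$. By (3),
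$$B_L=B_C+(N/\kappa-E_hA)\frac{\operatorname{Cov}_h(A,m)}{\operatorname{Var}_hA},$$
which proves (9).

(ii) The integral equals $N^{-\nu}E_Qk(U)\int e^Ud\mu$. The uniform kernel gives $\phi_x(h)\asymp D^{-1/2}\int e^Ud\mu$, and the first claim follows. So does (10), because
$$\ln\int e^Ud\mu=\frac N2+\frac12\sum_j\big[\ln(1-\omega_j)-\omega_j\zeta_j^2\big].$$
For the uniform kernel, $\phi_x(uh)/\phi_x(h)=P_h(U\ge N(1-u^2)/2)\to0$. ∎

**Lemma 3.** *If $x$ is typical, then $N\sim2s_1-s_2$, $D\sim\frac32s_2-s_3$ and $\liminf\rho\ge2$. If also $r=\infty$ and G4 holds, then $s_l\asymp t^{-1/\gamma}$ and (5) holds.*

**Proof.** For each $\epsilon>0$ we have $|\sum_{j\le J}(\zeta_j^2-1)|\le\epsilon J+C_\epsilon$. The weights $\omega_j^l1(j\le r)$ are nonincreasing and at most 1. Summation by parts therefore gives $\sum_j\omega_j^l\zeta_j^2\sim s_l$, and the two equivalences follow. Then
$$N-2D=2\sum_j\omega_j(1-\omega_j)^2+o(N),$$
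so $\liminf\rho\ge2$.

Under G4, comparison with an integral gives $s_l\sim(c_\lambda/t)^{1/\gamma}I_l$, where $I_l=\int_0^\infty(1+u^\gamma)^{-l}du$. Integration by parts gives $I_{l+1}=(1-1/(l\gamma))I_l$. Hence
$$N\sim(1+\gamma^{-1})s_1,\qquad D\sim\tfrac12(1-\gamma^{-2})s_1.$$
Together with $h^2=tN$, this proves (5). ∎

By (9), the covariance is multiplied by the large factor $N$. The next two lemmas supply cancellation. Put
$$\bar A=\frac{\int Ak}{\int k},\qquad\Phi(u)=\int_0^u(A-\bar A)k.$$
Then $\Phi$ vanishes outside $[0,N/2]$, and $|\Phi(u)|+|\Phi'(u)|\le Ce^{-|u|/2}$. Moreover
$$\operatorname{Cov}_h(A,m)=\frac{E_Q[m\Phi'(U)]-E_Q[\Phi'(U)]\,E_hm}{E_Qk(U)}.\tag{11}$$

**Lemma 4.** *For small $h$, uniformly over 1-Lipschitz functions $m$,*
$$E_h|m-E_Qm|\le C\sqrt t,\qquad|\operatorname{Cov}_h(A,m)|\le C\sqrt{t/D},\qquad|B_L|\le Ch\sqrt\rho.$$

**Proof.** We work under $Q$, with gradients taken in $\xi$ in the Gaussian Sobolev sense. Let $g_j=c_j-\omega_j\xi_j/2$. Gaussian integration by parts gives $E[UG]=E\langle g,\nabla G\rangle$. Put
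$$\Gamma=\langle g,\nabla U\rangle=\sum_j\big[c_j^2-\tfrac32c_j\omega_j\xi_j+\tfrac12\omega_j^2\xi_j^2\big],$$
so that $E\Gamma=D$. Applying the identity to $G\Psi(U)$, with $\Psi$ bounded and Lipschitz, gives
$$D\,E[G\Psi'(U)]=E\big[(UG-\langle g,\nabla G\rangle)\Psi(U)\big]-E\big[G(\Gamma-D)\Psi'(U)\big].\tag{12}$$

Call $G$ *tame* if $G$ and $|\nabla G|$ have $L^4$ norms at most $C$. The function $F=(m-E_Qm)/\sqrt t$ is centered and 1-Lipschitz in $\xi$, so it is tame by Gaussian concentration. The second moments of $\Gamma-D$, $|\nabla\Gamma|$ and $|g|$ are $O(D)$. The first of these variables is a polynomial of degree two, and the other two are 1-Lipschitz. Hence $(\Gamma-D)/\sqrt D$ and $|g|/\sqrt D$ are tame.

For tame $G$, apply (12) to $G^2$, with $\Psi$ a bounded primitive of $e^{-|u|/4}$. The right side is $O(\sqrt D)$ by Hölder's inequality. Thus, for any tame $G_1,G_2$,
$$E\big[|G_1G_2|e^{-|U|/4}\big]\le CD^{-1/2}.\tag{13}$$
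Since $k(u)\le Ce^{-|u|/4}$, Lemma 2 gives $E_h|F|\le C$. This is the first claim.

Now apply (12) with $\Psi=\Phi$, and with $G=F$ or $G=1$. The functions $u\Phi(u)$, $\Phi(u)$ and $\Phi'(u)$ are all $O(e^{-|u|/4})$, so (13) shows that the right side is $O(1)$. Therefore $E[F\Phi'(U)]$ and $E[\Phi'(U)]$ are $O(1/D)$. By (11), $\operatorname{Cov}_h(A,F)=O(D^{-1/2})$, which is the second claim. The third follows from (9), since $|B_C|\le h$ and $N\sqrt{t/D}=h\sqrt\rho$. ∎

**Lemma 5.** *Fix $h$ and $t$, not depending on $x$. For every bounded Borel function $m$ and every real $y$,*
$$\Big(\int\big|E_Q[me^{\mathrm iyU}]\big|^2\mu(dx)\Big)^{1/2}\le\sup|m|\,(1+y^2/2)^{-s_2/4}.$$

**Proof.** Draw $x$ from $\mu$, then $z$ from the measure $Q$ attached to $x$. Let $x'$ be a conditionally independent copy of $x$ given $z$. The triples $(x_j,z_j,x_j')$ are independent Gaussian vectors. By duality and the Cauchy–Schwarz inequality, it suffices to show that, for $\|f\|_{L^2(\mu)}=1$,
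$$E\big|E[f(x)e^{\mathrm iyU}\mid z]\big|^2\le(1+y^2/2)^{-s_2/2}.$$
The left side equals
$$E\Big[f(x)\overline{f(x')}\exp\Big(\frac{\mathrm iy}{2t}\big(\|z-x'\|^2-\|z-x\|^2\big)\Big)\Big].$$

The phase depends on $z$ only through $y\langle z,x-x'\rangle/t$. Given $(x,x')$, the score $z_j$ has precision $2/(t\omega_j)-1/\operatorname{Var}z_j$, and hence variance at least $t\omega_j/2$. Integrating over $z$ bounds the expression by $E[|f(x)||f(x')|H]$, where
$$H=\exp\Big(-\frac{y^2}{4t}\sum_j\omega_j(x_j-x_j')^2\Big).$$
By symmetry in $x$ and $x'$, this is at most $E[|f(x)|^2H]$.

Given $(x,z)$, the score $x_j'$ has variance $t\omega_j/(1-\omega_j+\omega_j^2)\ge t\omega_j$. A normal variable $G$ of variance $\sigma^2$ satisfies $Ee^{-cG^2}\le(1+2c\sigma^2)^{-1/2}$, whatever its mean. Hence
$$E(H\mid x,z)\le\prod_j(1+y^2\omega_j^2/2)^{-1/2}\le(1+y^2/2)^{-s_2/2}.\qquad∎$$

**Lemma 6.** *Let $0<b<1$ and let $\pi$ be a probability measure on $\mathscr F$. Let $F_h$ be real functions with uniformly bounded Lipschitz constants, and let $\epsilon_h\to0$ and $R_h>0$. Suppose that*
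$$|B_L(\epsilon_h^be^{\mathrm iF_h/\epsilon_h},x)|/R_h$$
*is bounded away from zero in $\pi$-probability. Then, for every sequence $h_n\to0$, there is $m\in\mathcal H^b$ such that $|B_L(m,x)|/R_{h_n}$ has a positive upper limit $\pi$-almost everywhere and does not tend to zero in $\pi$-probability.*

**Proof.** Pass to a subsequence, indexed by $l$, with $\epsilon_{l+1}\le\epsilon_l/2$. With independent uniform phases $\theta_l$, put
$$m=\sum_l\epsilon_l^b\cos(F_l/\epsilon_l+\theta_l).$$
This function lies in $\mathcal H^b$, because $\sum_l\epsilon_l^b\min(1,u/\epsilon_l)\le Cu^b$.

Fix $x$ and all phases except $\theta_l$. At the $l$th bandwidth, $B_L(m,x)$ is a constant plus a sinusoid in $\theta_l$ of amplitude $|B_L(\epsilon_l^be^{\mathrm iF_l/\epsilon_l},x)|$. The cosine of a uniform phase falls in an interval of length $\delta$ with probability at most $C\sqrt\delta$. So, under the joint law of $x$ and the phases, $Z_l=|B_L(m,x)|/R_l$ satisfies
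$$\lim_{\delta\to0}\limsup_{l\to\infty}P(Z_l\le\delta)=0.$$

Fatou's lemma gives $\limsup Z_l>0$ almost surely. By Fubini's theorem, the first property holds for almost all phases. The second holds for a set of phases of positive probability, since otherwise $Z_l$ would tend to zero in joint probability. ∎

### Propositions

**Proposition 1.** *Under G1–G3, $1/t=n^{o(1)}$, and there is $\delta>0$ such that*
$$\hat m_C(x)-m(x)-B_C=O_{a.co.}(n^{-\delta}),\qquad\hat m_L(x)-m(x)-B_L=O_{a.co.}(n^{-\delta}).$$
*Also $\hat\tau(h)-2tE_hU=O_{a.co.}(n^{-\delta})$.*

**Proof.** Write $\phi=\phi_x(h)$. Every summand in (10) is nonpositive, and $1-\omega_j\le t/\lambda_j$. So $\ln\phi\le\frac J2\ln t+C_J$ for every fixed $J$ and large $n$. By G3, $1/t$ and $N$ are $n^{o(1)}$.

We use the Fuk–Nagaev inequality (Rio, 2017, Theorem 6.2). Let $X_i$ be centered, with $|X_i|\le1$ and $\alpha(k)\le Ck^{-a}$, and let $\sigma_n^2=\sum_{i,i'\le n}|\operatorname{Cov}(X_i,X_{i'})|$. Then, for $y>0$ and $v\ge1$,
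$$P\Big(\Big|\sum_{i\le n}X_i\Big|\ge4y\Big)\le4\Big(1+\frac{y^2}{v\sigma_n^2}\Big)^{-v/2}+C\,\frac nv\Big(\frac vy\Big)^{a+1}.$$

Let $T_i=d(\chi_i,x)/h$. Consider the sums of $K_iT_i^l\varphi(Y_i)^{l'}$, for fixed $l\ge0$ and $l'\in\{0,1\}$. Truncate $\varphi(Y_i)$ at $\pm n^\delta$. By G1, this changes the sample with summable probability, and changes each expectation by $O(n^{-2})$.

After division by $Cn^\delta$, the terms are bounded by $1/2$ and vanish off events of probability $\phi$. Hence
$$\sigma_n^2\le Cn\sum_{k\ge1}\min(\phi,k^{-a})\le Cn\phi^{1-1/a}.$$
Take $y=n^{1-3\delta}\phi$. For small $\delta$, G3 makes $y^2/\sigma_n^2$ at least a positive power of $n$, and makes $ny^{-a-1}$ summable. With $v$ large and fixed, the whole bound is summable.

By Lemma 2, $EK_i=\phi n^{o(1)}$. So each sum, divided by $nEK_i$, differs from its mean by $O_{a.co.}(n^{-2\delta+o(1)})$. These means are at most $n^{o(1)}$ in absolute value, because $E_h|m|\le C\|m\|_{L^p(\mu)}n^{1/p}$ for every $p$.

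The estimators are rational functions of these normalized sums. The population values of the denominators are 1 and $\operatorname{Var}_h(\beta/h^\kappa)\asymp N^{-2}=n^{o(1)}$. The claims follow. ∎

## Appendix B: Main proofs

**Proof of Theorem 1.** Assume $m(x)=0$ and write $R=d(\cdot,x)$. For a function $f$, put $I_f(h)=\int f\,(h-R)_+^{\nu+1}d\mu$. This is locally Lipschitz in $h$, with derivative $(\nu+1)\int_{R\le h}f\,(h-R)^\nu d\mu$ almost everywhere.

Let $B_L+c_1R$ be the population regression line at bandwidth $h$. Under $P_h$ its residual is orthogonal to $h-R$ and to 1. These two equations read
$$I_m=B_LI_1+c_1I_R,\qquad I_m'=B_LI_1'+c_1I_R'.$$
Put $y=I_m/I_1$ and $s=I_R/I_1$. Then $y=B_L+c_1s$ and $y'=c_1s'$. Therefore
$$\Big(\frac ys\Big)'=-B_L\,\frac{s'}{s^2}.\tag{14}$$

We have $s=E_h[R(h-R)]/E_h(h-R)\le E_hR$, so $s'=(I_1'/I_1)(E_hR-s)\ge0$. For $u<u'<1$,
$$P_h(R\le uh)\le\frac{\phi_x(uh)}{(1-u')^\nu\phi_x(u'h)}\to0,$$
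and the same holds with $\nu+1$ in place of $\nu$. Thus $s\sim E_hR\sim h$.

If $p>1$, then (14) is integrable at zero, and we let $c_*=\lim_{h\to0}y/s$. If $p<1$, we let $c_*=0$ and integrate (14) from $h$ to a small fixed bandwidth. In both cases,
$$\limsup_{h\to0}h^{1-p}|y/s-c_*|\le L/|p-1|.$$
Since $B_C=B_L+c_1E_hR$, we have
$$B_C-c_*E_hR=(y/s-c_*)E_hR+(1-E_hR/s)B_L.$$
The last term is $o(h^p)$, which proves the inequality.

In the Gaussian case, the condition on $\phi_x$ is Lemma 2(ii). Suppose that $m$ is differentiable at $x$. Split its gradient into a finite combination of the $v_j$ and a remainder of norm at most $\epsilon$. The first part contributes $O(t)=o(h)$ to $B_C$, by (16) below. The second contributes at most $\epsilon h$. Hence $B_C=o(h)$, which forces $c_*=0$ when $p>1$. ∎

**Proof of Theorem 2.** By Proposition 1, it suffices to expand the biases. Assume $m(x)=0$ and $r\ge q$, and write $\mathcal L=\mathcal Lm(x)$. Put
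$$W=\frac1{2t}\sum_{j\le q}(z_j-x_j)^2,\qquad\psi(W)=\frac{E_Q(m\mid W)}{t}.$$

Let $p$ be the $\mu$-density of the first $q$ scores. Given $W=w$, these scores lie on a sphere of radius $\sqrt{2tw}$, with density proportional to $p$. Expand $Mp$ to second order and average over the sphere. Since $\partial_j\ln p=-x_j/\lambda_j$ at the center,
$$\psi(w)=\frac{2w}q(\mathcal L+o(1))\qquad\text{as }tw\to0.$$

The $Q$-density of $W$ is proportional to $w^{q/2-1}e^{-w}$ times the spherical mean of $p$. It is therefore bounded by a multiple of the Gamma$(q/2)$ density, and converges to that density. For fixed $\delta>0$,
$$E_Q\big[|\psi|e^{W/2};\,tW>\delta\big]\le Ct^{-1-q/2}e^{-\delta/(2t)}\int|m|\,d\mu\to0.$$
It follows that
$$E_Q\big[\,|\psi(W)-2\mathcal LW/q|\,e^{W/2}\big]\to0.\tag{15}$$

Under $Q$, the variable $U+W$ is independent of the first $q$ scores. It has mean $O(1)$ and variance $D-O(1)$, and Lemma 1 applies to its density $f$. Put $\eta=f'(0)/f(0)=o(D^{-1/2})$ and $f_0(y)=e^{-\eta y}f(y)/f(0)$. Then
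$$f_0(0)=1,\quad f_0'(0)=0,\quad f_0''(0)\sim-1/D,\quad|f_0'''(y)|\le CD^{-3/2}e^{|\eta y|}.$$
So, uniformly in $y\ge0$,
$$f_0(y)=1-\frac{y^2}{2D}+o(D^{-1})e^{y/4}.$$

Let $\pi_1$ and $\pi_2$ be the probability measures proportional to $e^{\eta u}k(u)\,du$ and $e^{\eta w}Q(W\in dw)$. Under $P_h$, the law of $(U,W)$ is proportional to $f_0(u+w)\pi_1(du)\pi_2(dw)$. Also $E_h(m\mid U,W)=t\psi(W)$. By (15) and dominated convergence,
$$E_{\pi_2}\psi\to\mathcal L,\qquad\operatorname{Cov}_{\pi_2}(\psi,W)\to\mathcal L,\qquad\operatorname{Cov}_{\pi_1}(A,U)\to\nu+1.$$
In particular,
$$B_C=t(\mathcal L+o(1)).\tag{16}$$

Center $A$ under $\pi_1$ and $\psi$ under $\pi_2$. The centered functions have $P_h$-means $O(1/D)$. In the integral of their product, only the cross term $-uw/D$ of the quadratic expansion of $f_0$ survives. Thus
$$\operatorname{Cov}_h(A,m)=-\frac tD\big[(\nu+1)\mathcal L+o(1)\big].$$
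By (9), $B_L-B_C=-(\rho/\kappa)\,t\,(\mathcal L+o(1))$, which proves both expansions.

If $\kappa=1$ and $\mathcal L\ne0$, the ratio of the errors is almost surely $1-\rho(1+o(1))$. Lemma 3 gives the remaining claims. ∎

**Proof of Theorem 3.** By Proposition 1, together with Fubini's theorem in (ii), it suffices to treat $B_L$. By (5), the two rates are $h^bN^{1-b}$ and $h^bN^{(1-b)/2}$.

Let $\|m\|_b\le1$. For $\epsilon>0$ put
$$m_1(z)=\inf_{z'}\big[m(z')+\epsilon^{b-1}\|z-z'\|\big],\qquad m_2=m-m_1.$$
Then $m_1$ is $\epsilon^{b-1}$-Lipschitz and $0\le m_2\le\epsilon^b$. At a typical curve $\rho$ is bounded, so Lemma 4 gives, for small $h$,
$$|B_L(m_1,x)|\le C\epsilon^{b-1}h.\tag{17}$$

*Upper bound in (i).* By (9), $|B_L(m_2,x)|\le CN\epsilon^b$. Take $\epsilon=h/N$ and add (17).

*Sharpness in (i).* Let $F_h=d(\cdot,x)$ and $\epsilon_h=h/N$. In the window, $F_h/\epsilon_h=N-A_1(U)$, where $A_1$ is the function $A$ for $\kappa=1$. Let $G$ be Gamma$(\nu+1)$. By Lemma 2,
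$$|\operatorname{Cov}_h(A,e^{\mathrm iF_h/\epsilon_h})|\to|\operatorname{Cov}(G,e^{-\mathrm iG})|=(\nu+1)2^{-(\nu+2)/2}>0.$$
By (9), Lemma 6 applies with $\pi$ the point mass at $x$ and $R_h=N\epsilon_h^b=h^bN^{1-b}$.

*Upper bound in (ii).* For the rest of the proof, define $t$ by $h^2=t(2s_1-s_2)$ instead of (4), and put $N=h^2/t$. Then $t$, $N$, $k$, $A$ and $\Phi$ do not depend on $x$, and still $N\asymp s_2\asymp h^{-2/(\gamma-1)}$.

Let $x\sim\mu$. The quantity
$$E_QU=\frac12\sum_j\omega_j(1-\omega_j)(1-\zeta_j^2)$$
has mean zero and variance $O(N)$. Also $D\ge s_2/2$ and $\int D\,d\mu=O(N)$. Hence the set
$$S_h=\{x:|E_QU|\le\Lambda\sqrt N,\ D\le\Lambda N\}$$
has measure close to 1 when the constant $\Lambda$ is large. Lemma 2(i) applies to every choice of points $x\in S_h$, so it holds uniformly on $S_h$.

The Fourier transform of $\Phi'$ is bounded by $C|y|$. For bounded $f$, the signed measure $E_Q[f;U\in du]$ has a square integrable density. Parseval's identity, Minkowski's inequality and Lemma 5 give
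$$\big\|E_Q[f\Phi'(U)]\big\|_{L^2(\mu)}\le C\sup|f|\int|y|(1+y^2/2)^{-s_2/4}dy\le\frac{C\sup|f|}N.$$
Use this with $f=m_2$ and $f=1$ in (11). We obtain $\operatorname{Cov}_h(A,m_2)=O_p(\epsilon^bN^{-1/2})$, and so $B_L(m_2,x)=O_p(\epsilon^b\sqrt N)$. Take $\epsilon=h/\sqrt N$ and add (17).

*Sharpness in (ii).* Let $I=\{j:1/8\le\omega_j\le1/4\}$. By G4, $|I|\asymp N$. Define
$$V=\frac1{2t}\sum_{j\in I}z_j^2,\qquad F_h=\sqrt{t/N}\,\min(V,|I|),\qquad\epsilon_h=\sqrt t.$$
The Lipschitz constant of $F_h$ is at most $\sqrt{2|I|/N}\le C$. Under $Q$,
$$V-E_QV=\sum_{j\in I}\big[\omega_j^{3/2}t^{-1/2}x_j\xi_j+\tfrac12\omega_j(\xi_j^2-1)\big].$$
Together with (6), this gives
$$\operatorname{Cov}_Q(V,U)=\sum_{j\in I}\omega_j^2\big(\omega_j\zeta_j^2-\tfrac12\big).$$
For $x\sim\mu$, this covariance has mean at most $-cN$ and variance $O(N)$. The mean of $\operatorname{Var}_QV$ is $O(N)$.

Under the joint law of $(x,z)$, the scores $z_j$ with $j\in I$ are independent centered normal variables of variance at most $\lambda_j\le t/3$. Chernoff's bound gives $\int Q(V>|I|)\,\mu(dx)\le e^{-|I|/2}$. We may therefore add the conditions
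$$\operatorname{Var}_QV\le\Lambda N,\qquad\operatorname{Cov}_Q(V,U)\le-N/\Lambda,\qquad Q(V>|I|)\le N^{-2}$$
to the definition of $S_h$, and its measure remains close to 1.

We claim that, uniformly on $S_h$ and for small $h$,
$$|\operatorname{Cov}_h(A,e^{\mathrm iV/\sqrt N})|\ge c_\Lambda N^{-1/2}.\tag{18}$$
Take any sequence $h\to0$ and points $x\in S_h$. Apply (7) to linear combinations of $V$ and $U$. Along a subsequence, $(V-E_QV,U)/\sqrt N$ converges in law under $Q$ to a normal vector $(G_1,G_2)$, with $\operatorname{Var}G_2>0$ and $\operatorname{Cov}(G_1,G_2)\ne0$.

Put $Z=e^{\mathrm i(V-E_QV)/\sqrt N}$. By (8) applied to the coordinates outside $I$, both $E_Q[Ze^{\mathrm iyU/\sqrt N}]$ and $E_Qe^{\mathrm iyU/\sqrt N}$ are bounded in modulus by $(1+y^2/N)^{-cN}$. By dominated convergence, their inverse Fourier transforms converge uniformly, together with their first derivatives. The ratio of these transforms is a conditional expectation. Hence, uniformly for $0\le u\le N^{1/4}$,
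$$\sqrt N\,\frac d{du}E_Q(Z\mid U=u)\to z_0:=\frac d{dy}E(e^{\mathrm iG_1}\mid G_2=y)\Big|_{y=0}.$$
Here $z_0\ne0$, because $\operatorname{Cov}(G_1,G_2)\ne0$.

Conditional laws given $U$ are the same under $P_h$ and $Q$. By Lemma 2, the event $U>N^{1/4}$ contributes less than any power of $1/N$ to the covariance. So $\sqrt N\operatorname{Cov}_h(A,Z)\to(\nu+1)z_0$, which proves (18).

Replacing $V$ by $\min(V,|I|)$ changes the covariance by $O(N^{-3/2})$ on $S_h$. By (9), Lemma 6 applies with $\pi=\mu$ and $R_h=\epsilon_h^b\sqrt N=h^bN^{(1-b)/2}$. ∎

**Proof of Theorem 4.** We use the following result of Milman (2009). If a log-concave probability measure on $\mathbb R^l$ satisfies $E|f-Ef|\le\sigma$ for all 1-Lipschitz $f$, then $\operatorname{Var}f\le C\sigma^2E|\nabla f|^2$ for all Lipschitz $f$, with a universal constant $C$.

By Prékopa's theorem, the law of $(z_1,\dots,z_l)$ under $P_h$ is log-concave. By Lemma 4, it satisfies the hypothesis with $\sigma=C\sqrt t$.

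Rescale $\beta$ to be 1-Lipschitz, which does not change $B_L$. Let $\Delta$ be $\beta$ minus a $P_h$-median of $\beta$. Put $\epsilon=\sqrt t$, let $\Delta_\epsilon$ be $\Delta$ clipped to $[-\epsilon,\epsilon]$, and let $G_\pm=(\pm\Delta-\epsilon)_+$. Apply Milman's inequality to $G_\pm$ composed with the projection on the first $l$ scores, and let $l\to\infty$. Since $G_\pm$ vanishes with probability at least $1/2$,
$$E_hG_\pm^2\le2\operatorname{Var}_hG_\pm\le Ct\,P_h(\pm\Delta\ge\epsilon)\le CE_h\Delta_\epsilon^2.$$
The variable $\Delta_\epsilon$ has median zero. Both $\Delta_\epsilon$ and $\Delta-\Delta_\epsilon$ are nondecreasing in $\Delta$. Therefore
$$\operatorname{Var}_h\beta\le E_h\Delta^2\le CE_h\Delta_\epsilon^2\le2C\operatorname{Var}_h\Delta_\epsilon\le2C\operatorname{Cov}_h(\beta,\Delta_\epsilon).$$

The function $\beta(\cdot,x)$ does not vanish on the connected set $\mathscr F\setminus\{x\}$, so it has one sign. By Lemma 2, $|E_h\beta|\ge ch$. Now take $m=\epsilon^{b-1}\Delta_\epsilon$, which satisfies $\|m\|_b\le C$ and $|m|\le\epsilon^b$. By (3),
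$$|B_L|\ge ch\epsilon^{b-1}-2\epsilon^b\ge c\,h^bN^{(1-b)/2},$$
because $h/\epsilon=\sqrt N\to\infty$. The last two claims follow from the uniform boundedness principle and (5). ∎

**Proof of Corollary 1.** Write $t_1=t(h)$ and $t_2=t(2h)$. Since $\rho\ge1$, we have $t_2\ge2t_1$. Lemma 2 and Proposition 1 give $\hat\tau(h)=(2\nu+2+o_{a.co.}(1))t_1$, and likewise at $2h$. Hence
$$\tilde m(x)=\hat m_C(x;h)+\frac{(1+o_{a.co.}(1))\,t_1}{t_2-t_1}\big[\hat m_C(x;h)-\hat m_C(x;2h)\big].$$
The coefficient is bounded, which gives the first claim. In the setting of Theorem 2, the bracket equals $-(t_2-t_1)(\mathcal Lm(x)+o_{a.co.}(1))$, which gives the second. ∎

**Proof of Corollary 2.** The proof of Lemma 3 gives $s_1\sim1/(2\sqrt t)$ and $\sum_j\omega_j^2\zeta_j^2\sim s_2\sim1/(4\sqrt t)$. So $h^2=tN\sim\frac34\sqrt t$. Also $\sum_j\ln(1-\omega_j)=-\ln\cosh(t^{-1/2})$. By (10),
$$\ln\phi_x(h)\sim-\frac3{8\sqrt t}\sim-\frac9{32h^2}.$$
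For the stated bandwidth, $\phi_x(h_n)=n^{-\vartheta+o(1)}$, so G3 holds, and $t\sim9/(64\vartheta^2\ln^2n)$. Apply Theorem 2 with $\rho\to4$. ∎

## Appendix C: Notes on previous studies

*The standard assumptions.* Assumption A3 of Matsuoka and Torrent (2026) asks that $|\beta|$ be comparable to $d$. Their A6(ii), which adapts a condition of Barrientos-Marin et al. (2010), asks that
$$h^2\iint_{B(x,h)^2}\beta(u,x)\beta(v,x)\,dP_{i,j}=o\Big(\iint_{B(x,h)^2}\beta(u,x)^2\beta(v,x)^2\,dP_{i,j}\Big),$$
where $P_{i,j}$ is the law of $(\chi_i,\chi_j)$. If $\beta(\cdot,x)$ has one sign, the integral on the right is at most a constant times the left side, so the condition fails. This excludes $\beta=d$. By connectedness, it also excludes every continuous $\beta$ satisfying A3 in a normed space of dimension at least two.

In addition, their A6(i) and the extra condition in their A5(II) keep $\phi_x(uh)/\phi_x(h)$ away from zero for some $u<1$. Lemma 2 rules this out for every infinite-dimensional Gaussian law. Our results therefore do not contradict the earlier theorems. They show that the conclusion of those theorems is false in the Gaussian setting, so these assumptions cannot simply be removed.

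*The simulation evidence.* The Wiener experiment of Matsuoka and Torrent (2026) selects separate PCA truncation levels for $\beta$ and for $d$. Theorem 2 covers a common level tending to infinity. Different levels can produce a gain.

To see this, let $m$ be as in Theorem 2 with $\mathcal Lm(x)\ne0$. Let $d$ be the full norm, and let $\beta$ be the distance between the first $q$ scores only. Then $\beta=\sqrt{2tW}$. Under $P_h$, $W$ converges in law, with all moments, to a Gamma$(q/2)$ variable $G$. Since $\operatorname{Cov}(G,\sqrt G)=\frac12E\sqrt G$, relations (3), (15) and (16) give
$$\frac{B_L}{B_C}\to1-\frac{(E\sqrt G)^2}{q\operatorname{Var}\sqrt G}.$$
For $q=2$, as in that experiment, the limit is $1-\pi/(8-2\pi)\approx-0.83$. FLL then has the smaller bias, but its locating function violates A3.
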